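# Value of an unreliable clock in the long-run management of river environments under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Erlangization replaces deterministic waiting times with sums of short exponential ones, and the difference is expected to disappear as the clock becomes accurate. We examine this expectation in the ergodic sediment replenishment model of Yoshioka and Tsujimura, where nature distorts the streamflow at a relative entropy cost. We take a Lipschitz starvation penalty, a transport rate that depends only on the discharge until the storage is empty, and an unrestricted Erlang order. If nature can read the manager's clock, as it does in the Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation, the value converges to that of deterministic observation. If nature sees only the river, convergence fails under two conditions: a large flood makes replenishment unprofitable, and replenishment pays at some level of uncertainty aversion. At every aversion level $\psi>0$, all sufficiently accurate Erlang clocks then beat the exact clock by a fixed margin. Under the same conditions and for large $\psi$, abandoning the river is optimal in the first game, whereas in the second an accurate Erlang clock saves an amount of exact order $1/\psi$.

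## 1. Introduction

### 1.1 Sediment replenishment

A river reach below a dam loses sediment during floods, and a manager can restore it only at costly visits. Earlier ergodic models use Poisson visits [2]. Yoshioka and Tsujimura [1] let the manager choose, at each visit, the order of the Erlang waiting time until the next one. Their discharge is a generalized continuous-state branching process with immigration (gCBI process), whose jump kernel is distorted by an adversarial nature. They computed the effective Hamiltonian for increasingly accurate clocks and left the analysis of the limit open.

### 1.2 Erlangization

Erlang variables have served as proxies for deterministic times since at least the work of Carr [3]. Bouchard et al. [4] proved convergence for control problems with a randomized maturity, and Erlang decision times are studied for optimal stopping in [5]. These problems have a single decision-maker. With an opponent there is a further issue: the error of the manager's clock is something that the manager learns and the river does not.

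### 1.3 Model uncertainty and randomization

The entropy penalty of Anderson et al. [6] links robust control to risk-sensitive control. Jelito et al. [7] treat the long-run impulse version of the latter under continuous observation and a global mixing condition that the gCBI process does not satisfy. Azze et al. [8] obtain a saddle point without randomization for robust ergodic singular control. Sîrbu [9] shows that the value of a robust diffusion problem does not depend on the filtration of nature, provided that nature knows everything the controller observes.

The idea that a private coin can hedge uncertainty goes back to Raiffa [10]. For ambiguity-averse risk measures, Delage et al. [11] construct static problems in which randomization is strictly better. Using vanishing private noise in place of a coin is the idea of Harsanyi's purification [12]. These results do not determine whether a coin lowers the long-run average cost of a given dynamic model.

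### 1.4 Objectives and contributions

We ask: **does an almost exact clock have almost the same value as an exact one?** In the setting of Section 2, the answer depends on whether nature can read it.

**(i) Convergence.** Against a nature that reads the clock, the value converges to the deterministic one (**Proposition 1**).

**(ii) A persistent gap.** Against a nature that sees only the river, and under Assumptions 1 and 2, the value stays below the deterministic one by a fixed margin for every $\psi>0$ (**Proposition 2**). The game in [1] is defined with this second nature, while its HJBI equation describes the first.

**(iii) Different recommendations.** Under the same assumptions, the first game recommends abandoning the river at a finite level of aversion. The second, with a sufficiently accurate Erlang clock, never does (**Proposition 3**).

The proofs are in **Appendix A**, and the estimates on the gCBI process are in **Appendix B**.

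## 2. Mathematical model

### 2.1 System dynamics

Following [1], the discharge solves

$$dQ_t=-\rho(Q_t-\underline Q)\,dt+\int_0^\infty\!\!\int_0^{Q_{t-}+A}z\,N(dz,du,dt),\qquad Q_0\ge \underline Q>0. \tag{1}$$

Here $A\ge0$, and $N$ is a Poisson random measure with compensator $du\,\nu(dz)\,dt$ under $\mathbb P$. The kernel is $\nu(dz)=az^{-1-\alpha}e^{-bz}dz$ with $a,b>0$ and $\alpha\in[0,1)$. We assume $\beta=\rho-\int z\,\nu(dz)>0$.

Between observations, the storage $S_t\in[0,\bar S]$ follows

$$dS_t=-F(Q_t)\chi_{\{S_t>0\}}\,dt. \tag{2}$$

The function $F\ge0$ is continuous and nondecreasing, with $F_\infty=\sup F\in(0,\infty)$. The initial state is fixed.

### 2.2 Erlangization

For $W>0$, a clock ticks at the points of a Poisson process of rate $1/W$, independent of $N$. At an observation time $\tau_k$, with $\tau_0=0$, the manager learns $(\tau_k,Q_{\tau_k},S_{\tau_k})$. The manager then adds sediment $\eta_k\in[0,\bar S-S_{\tau_k}]$ and chooses the number $L_{k+1}\in\mathbb N\cup\{\infty\}$ of ticks until the next observation. Both choices are measurable functions of the observations so far. No external randomization is allowed.

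For $W=0$, the clock is exact and the manager chooses the waiting time itself. Its values must be bounded below by a positive constant, which may depend on the policy.

### 2.3 Model uncertainty

A distortion $\mathbb Q$ multiplies the jump kernel of $Q$ by a positive predictable field $\phi_t(z)$. We require its density process $e^{\ell_t}$ to be a $\mathbb P$-martingale with finite relative entropy $D_t=\mathbb E_{\mathbb Q}[\ell_t]$.

The distortion is **blind** if $\phi$ is predictable for the filtration of $N$. It is **informed** if $\phi$ may also depend on the past ticks. The ticks remain Poisson in both cases, and under a blind distortion they remain independent of $N$.

### 2.4 Objective functional and effective Hamiltonians

Each observation costs $o>0$. Adding $\eta$ costs $C(\eta)=c_0\chi_{\{\eta>0\}}+c_1\eta$ with $c_0,c_1>0$. Starvation costs $f(S_t)$ per unit time, where $f\ge0$ is nonincreasing and Lipschitz. Set $f_0=f(0)$, let $\mathcal C_t$ be the total cost up to time $t$, and define

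$$J=\limsup_{t\to\infty}\frac1t\Big(\mathbb E_{\mathbb Q}[\mathcal C_t]-\frac{D_t}{\psi}\Big),\qquad H_W(\psi)=\inf_{\rm policies}\ \sup_{\rm blind}J,\qquad h_W(\psi)=\inf_{\rm policies}\ \sup_{\rm informed}J. \tag{3}$$

Never observing again, which we call abandonment, shows that $H_W\le h_W\le f_0$. An exact clock has no ticks, so $H_0=h_0$.

***Remark 1*** The distortions admitted in [1, Section 2.3] are blind. They satisfy extra integrability conditions, which can only lower $H_W$. By contrast, the maximizer in the HJBI equation is

$$\phi^*(z)=\exp\{\psi(\Phi(Q+z,S,l)-\Phi(Q,S,l))\},$$

where $\Phi$ is the potential and $l$ is the number of remaining ticks [1, Eq. (21)]. That equation is therefore the dynamic programming equation of the informed game. We work directly with (3) and do not assume that it has a solution.

## 3. Mathematical analysis

### 3.1 Convergence against informed nature

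***Proposition 1***

*For every $\psi>0$, we have $\lim_{W\to0}h_W(\psi)=h_0(\psi)$.*

### 3.2 Gap against blind nature

**Assumption 1.** $f_0\bar S/F_\infty<c_0$.

**Assumption 2.** $h_0(\psi_1)<f_0$ for some $\psi_1>0$.

The first says that an extreme flood removes a full storage before it has repaid the fixed cost. The second says that management is worthwhile at some level of aversion.

***Proposition 2***

*Under Assumptions 1 and 2, for every $\psi>0$,*

$$\limsup_{W\to0}H_W(\psi)<H_0(\psi)=\lim_{W\to0}h_W(\psi). \tag{4}$$

The fixed cost produces states in which replenishing and waiting are almost equally good, although a flood would hurt the two choices differently. Tossing a coin there loses almost nothing. Blind nature must answer both outcomes with one distortion, and so loses a definite amount. The main work is to show that these states occur at a positive rate unless nature pays to avoid them. The coins come from the first two ticks, whose ratio is uniform however small $W$ is.

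***Remark 2*** The minimization and maximization in the HJBI equation act on separate terms, so the Isaacs condition holds. Proposition 2 shows that this does not make private randomization useless when nature cannot see its outcome.

### 3.3 Strong uncertainty aversion

***Proposition 3***

*Under Assumption 1, there are $\psi_c,\kappa<\infty$ such that, for all $W\ge0$,*

$$h_W(\psi)=f_0\quad(\psi\ge\psi_c),\qquad H_W(\psi)\ge f_0-\kappa/\psi\quad(\psi>0). \tag{5}$$

*If Assumption 2 also holds, there is $W_1>0$ such that*

$$H_W(\psi)\le f_0-\frac{\psi_1(f_0-h_0(\psi_1))}{\psi}\qquad(0<W\le W_1,\ \psi\ge\psi_1). \tag{6}$$

***Remark 3*** In [1] the order is restricted to $L_k\le\bar L$. This raises $H_W$ and $h_W$ by at most $o/(\bar LW)$, because a longer wait can be split by inserting an ignored observation after every $\bar L$ ticks. Hence Proposition 1 holds for the restricted game as $W\to0$ and $\bar LW\to\infty$. The gap between the two games persists whenever $\bar LW$ stays above a sufficiently large constant depending on $\psi$.

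## 4. Application

For the parameter values in [1, Section 5], the transport formula gives $F_\infty\approx0.2$ m³/s. With $\bar S=400$ m³, a full storage is flushed in about 0.6 hours. Since $f_0=1$ and $c_0=20$, Assumption 1 holds whether time is counted in hours or days. The values in [1, Table 8] are all below $f_0$, which is numerical evidence for Assumption 2. On the grid used there, the indicator penalty coincides with a Lipschitz regularization.

Assumption 2 also has a rigorous sufficient condition. Let $f(\bar S)<f_0$ and $F=0$ on $[0,\hat Q]$. Choose $T_1$ with $f(\bar S)+o/T_1<f_0$, and restore a full storage at the multiples of $T_1$. After the first refill, a period in which $Q\le\hat Q$ costs $o+f(\bar S)T_1$. The other periods have bounded cost. By Lemma 4(a) and (c), their expected number up to time $t$ is at most $B(1+t+D_t)/\hat Q$, with $B$ independent of $F$. Thus Assumption 2 holds for any given $\psi_1$ once $\hat Q$ is large. This is compatible with Assumption 1, which involves $F$ only through $F_\infty$.

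## 5. Conclusions

Erlangization is a consistent approximation of the game described by the HJBI equation. Under Assumptions 1 and 2, it is inconsistent for the game in which only the river's own history drives the distortion. For accurate clocks, the informed game then overstates the robust cost and can recommend abandoning a river that is worth managing.

We have not shown that $H_W$ converges as $W\to0$. The natural candidate for a limit is the value of an exact clock supplied with a private coin. The size of the gap, a fixed small bound on $\bar LW$, and discontinuous penalties also remain open.

## Appendix A

The letter $B$ denotes constants that may change between lines. They may depend on the model and $\psi$, but not on the horizon, the running state, small $W$, or the distortion. We write $\langle X\rangle=\psi^{-1}\ln\mathbb E_{\mathbb P}[e^{\psi X}]$. Jensen's inequality gives

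$$\mathbb E_{\mathbb Q}[X-\ell_t/\psi]\le\langle X\rangle \tag{7}$$

for $X$ known at time $t$. We also use its conditional version between stopping times.

Choose $q_*\ge\underline Q$ with $F(q_*)>0$, and set

$$\theta=\bar S/F(q_*),\qquad q_F=q_*e^{\rho\theta},\qquad p=\inf_q\mathbb P_q(Q_1\ge q_F),\qquad \gamma=c_0-f_0\theta.$$

By Lemma 4, $p>0$. Moreover, once $Q\ge q_F$, the storage empties within time $\theta$ unless it is replenished. Under Assumption 1 we take $q_*$ so large that $\gamma>0$.

### A.1 An auxiliary problem

Let $x=(q,s,r)\in[\underline Q,\infty)\times[0,\bar S]\times[0,\infty]$. A *schedule* from $x$ starts at $(q,s)$, uses an exact clock, and first observes at time $r$. At each observation it knows the whole past of $N$ and chooses a replenishment and a wait in $[0,\infty]$. The fee $o$ is waived if that wait is infinite.

In this subsection $\mathcal C_t$ counts costs on $[0,t)$, and $Z_t$ consists of $Q_t$, $S_t$ and the remaining wait, before any action at $t$. Define

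$$V_T(x)=\inf_{\rm schedules}\langle\mathcal C_T\rangle.$$

With time and accumulated cost adjoined to the state, this is a Borel decision problem with nonnegative costs. Such problems satisfy the Bellman equation and admit universally measurable $\varepsilon$-optimal policies [13, Chapter 9]. Together with the strong Markov property, this gives, for stopping times $\sigma\le T$,

$$V_T(x)=\inf\langle\mathcal C_\sigma+V_{T-\sigma}(Z_\sigma)\rangle, \tag{8}$$

$$V_T(q,s,0)=\inf_{s'\ge s,\ r}\{C(s'-s)+o\chi_{\{r<\infty\}}+V_T(q,s',r)\}. \tag{9}$$

In particular, $M_t=\exp\{\psi(\mathcal C_t+V_{T-t}(Z_t))\}$ is a submartingale for every schedule with $\langle\mathcal C_T\rangle<\infty$.

The function $V_T$ is nondecreasing in $q$ and nonincreasing in $s$. Indeed, from the better state one can use $N$ to follow any schedule for the worse state, topping up to its storage when necessary. Also $V_T(q,s,r)=V_T(q,s,r\wedge T)$, and

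$$0\le V_{T+t}-V_T\le f_0t,\qquad -o\le V_T(q,s,r+t)-V_T(q,s,r)\le f_0t. \tag{10}$$

For the first upper bound, abandon after $T$. For the bound $-o$, use the early observation only to book the later one. For the last bound, a manager who is late by $t$ reconstructs the missed actions from $N$, replaces them by at most one replenishment, and rejoins the schedule.

***Lemma 1*** *There is a nondecreasing subadditive $\omega$ with $\omega(0+)=0$ such that, for all $T$,*

$$|V_T(q,s,r)-V_T(q',s',r')|\le\omega(|\ln(q/q')|+|s-s'|+|r-r'|).$$

*Here $r,r'$ are finite, or both infinite with $|r-r'|=0$.*

Subadditivity implies $\omega(y)\le\varepsilon+B_\varepsilon y$ for every $\varepsilon>0$.

**Proof.** *Step 1: one unit of time.* For $T\ge1$, any schedule from $(q,s,r)$, and any $q'$, we claim that

$$\mathcal C_1+V_{T-1}(Z_1)\ge V_T(q',s,r)-B\quad\text{on }\{Q_1\ge q'\}. \tag{11}$$

If $r\ge1$, then $V_{T-1}(Z_1)\ge V_{T-1}(q',s,r-1)$, and (10) applies. If $r<1$, let $r_1$ be the remaining wait at time 1. By (9) and (10),

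$$V_T(q',s,r)\le f_0+C(\bar S)+o+V_T(q',\bar S,r_1)\le B+V_{T-1}(Z_1).$$

*Step 2: the storage.* Take a schedule from $(q,s+\eta,r)$ with $\mathbb E[M_T]\le(1+\varepsilon)M_0$. Copy it from $(q,s,r)$, refilling to the same level whenever it replenishes. The two storages differ by at most $\eta$ and coincide after the first replenishment or flush. If $\zeta$ is the first integer $n\ge0$ with $Q_n\ge q_F$, the extra cost is therefore at most

$$c_1\eta+{\rm Lip}(f)\,\eta\,(\zeta\wedge T+\theta).$$

For $n+1\le T$, apply (11) at time $n$ with $q'=Q_n$. This gives $\mathbb E[M_{n+1};\zeta=n+1]\ge p_0\mathbb E[M_n;\zeta>n]$, where $p_0=pe^{-\psi B}$. Since $M$ is a submartingale,

$$\mathbb E[M_{n+1};\zeta>n+1]\le(1-p_0)\mathbb E[M_n;\zeta>n]+\mathbb E[M_{n+1}-M_n].$$

Hence $\mathbb E[M_T;\zeta>n]\le((1-p_0)^n+\varepsilon)M_0$ for $n\le T$. Letting $\varepsilon\to0$ at fixed $T$ yields

$$e^{\psi(V_T(q,s,r)-V_T(q,s+\eta,r))}\le e^{B\eta}\Big(1+(e^{B\eta}-1)\sum_{n\ge0}e^{B\eta n}(1-p_0)^n\Big).$$

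The right side is $1+O(\eta)$ for small $\eta$. Thus $V_T$ is Lipschitz in $s$, uniformly in $T,q,r$.

*Step 3: growth in the discharge.* We show that

$$V_T(q',s,r)\le V_T(q,s,r)+B(1+\ln(q'/q))\qquad(q\le q'). \tag{12}$$

Take $q_0$ from Lemma 4(b) with $K=\psi(f_0+o)$. Suppose first that $q\ge q_0$. From $q'$, observe at $r,r+1,\dots$ without replenishing until the hitting time $\sigma_q$ of $q$. This costs at most $(f_0+o)\sigma_q+o$. The remaining wait at $\sigma_q$ is at most $r\vee1$, so (10) and Step 2 bound the continuation value by $V_T(q,s,r)+B$. Now (8) at $\sigma_q\wedge T$ and Lemma 4(b) give (12).

If $q'\le q_0$, use (8), (11) and $\inf_q\mathbb P_q(Q_1\ge q_0)>0$; the case $T<1$ is trivial. If $q<q_0<q'$, pass through $q_0$.

*Step 4: small perturbations.* Let $t\le1$. Monotonicity, (8) and (10) give, for any $q,q'$,

$$V_T(q,s,r+t)\ge V_T(q',s,r)-f_0t+\psi^{-1}\ln\mathbb P_q(Q_t\ge q'). \tag{13}$$

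For $q\le q'\le eq$, apply (8) at $\sigma_q\wedge t$. Use (10) and Step 2 on $\{\sigma_q\le t\}$. On the complement, use (12), the Cauchy–Schwarz inequality and Lemma 4(a). We obtain

$$e^{\psi(V_T(q',s,r+t)-V_T(q,s,r))}\le e^{Bt}+B\,\mathbb P_{q'}(\sigma_q>t)^{1/2}. \tag{14}$$

Both inequalities are trivial if $T<t$.

It follows that, for every $\varepsilon>0$, there are $t\in(0,\varepsilon]$ and $y_0>0$ such that

$$V_T(q',s,r+t)\le V_T(q,s,r)+\varepsilon\qquad(q\le q'\le qe^{y_0}). \tag{15}$$

To see this, first take $t$ small. Then use Lemma 4(d) to choose $\varepsilon_1$ with $\mathbb P_{\underline Q}(Q_t\ge\underline Q+2\varepsilon_1)$ close to 1. For $q\le\underline Q+\varepsilon_1$, apply (13) and (10). For larger $q$, apply (14) and Lemma 4(d).

Substituting (15) into (9) shows that $V_T(q,s,0)$ is uniformly continuous in $\ln q$, uniformly in $T$ and $s$. Next take $r=0$ and $q'=\underline Q\vee qe^{-\rho t}$ in (13), so that the probability there is 1. This gives $V_T(q,s,t)\ge V_T(q,s,0)-\omega_1(t)$ with $\omega_1(0+)=0$. By (8) at time $r\wedge T$,

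$$V_T(q,s,r+t)\ge V_T(q,s,r)-\omega_1(t).$$

With (10), this is uniform continuity in $r$. With (15), it is uniform continuity in $\ln q$. The common modulus of continuity on a convex domain is subadditive. ∎

Fix $r_*>0$ with $\omega(r_*)<o/2$. Since $C$ is subadditive, (9) implies $V_T(q,s,0)\le C(s'-s)+V_T(q,s',0)$. Short waits are therefore strictly wasteful:

$$C(s'-s)+o+V_T(q,s',r)>V_T(q,s,0)+o/2\qquad(r\le r_*,\ s'\ge s). \tag{16}$$

***Lemma 2*** *Under Assumption 1, the following hold.*

*(a) If $q\ge q_F$ and $s\le s'$, then $V_T(q,s,r)\le V_T(q,s',r)+c_1(s'-s)+c_0-\gamma$.*

*(b) For every finite $\bar r$, $\ \sup_{T,\,s,\,t\le\bar r}|V_T(q,s,t)-V_T(q,s,0)|\to0$ as $q\to\infty$.*

**Proof.** (a) In the copying argument of Step 2, the storages now coincide within time $\theta$. The extra penalty is at most $f_0\theta=c_0-\gamma$.

(b) We may assume $t\le\bar r\wedge T$. Write $\simeq$ for equality up to an error that vanishes as $q\to\infty$, uniformly in all other variables. Before the first observation, and for $u\le\bar r$, we have $S_u\simeq s_u:=(s-F_\infty u)^+$. By Lemma 4(a), $Q_t/(qe^{-\beta t})$ tends to 1 in probability, is bounded away from zero, and has bounded moments of every order. Hence (8) and Lemma 1 give, for $r\in[0,\infty]$,

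$$V_T(q,s,t+r)\simeq\int_0^tf(s_u)\,du+V_{T-t}(qe^{-\beta t},s_t,r).$$

By (a), we may set $s'=s$ in (9) at large discharges. Add $o\chi_{\{r<\infty\}}$ to both sides, minimize over $r$, and compare with the case $r=0$ of the same display. We find

$$V_T(q,s,t)\simeq\inf_{r\ge t}\{o\chi_{\{r<\infty\}}+V_T(q,s,r)\}\ge V_T(q,s,0).$$

This holds for all $t\le\bar r\wedge T$. For large $q$, every wait $r<t$ thus exceeds the infimum in (9) by at least $o/2$ and can be discarded. The last inequality is then an equality. ∎

Set $v_T=\inf_xV_T(x)$. By (8), $v_T$ is superadditive, so

$$\lambda=\lim_{T\to\infty}v_T/T\in[0,f_0]$$

exists.

***Lemma 3*** *If $\lambda<f_0$, there is a function $\Phi\ge0$, defined for finite $r$, with modulus $\omega$ and such that*

$$\Phi(q,s,r)\ge\Big\langle\int_0^t(f(S_u)-\lambda)\,du+\Phi(Q_t,S_t,r-t)\Big\rangle\qquad(t\le r), \tag{17}$$

$$\Phi(q,s,0)=o+\min_{s'\ge s,\ r<\infty}\{C(s'-s)+\Phi(q,s',r)\},\qquad \Phi(q,s,r)\ge(f_0-\lambda)r-B. \tag{18}$$

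*It satisfies (16) and, under Assumption 1, both conclusions of Lemma 2.*

**Proof.** For large $n$ we have $\lambda_n=\lambda+1/n<f_0$. Choose $T_n$ with $m_n=\min_{T\le T_n}(v_T-\lambda_nT)\le-n$, and put

$$\Phi_n(x)=\min_{0\le T\le T_n}\{V_T(x)-\lambda_nT\}-m_n\ge0.$$

These functions inherit (9) and Lemmas 1 and 2. Monotonicity and (9) give $\Phi_n(\underline Q,\bar S,0)\le o$. Thus a subsequence converges locally uniformly to some $\Phi$.

For fixed $x$ with $r<\infty$, the minimizing $T$ satisfies $\lambda_nT\ge n-\Phi_n(x)$, so it eventually exceeds $t$. Then (8) gives (17) for $(\Phi_n,\lambda_n)$, and Fatou's lemma gives it for $(\Phi,\lambda)$.

Next apply (8) at $r'=r\wedge T$ and keep only the event $\{Q_1\ge q_F\}$. This gives $V_T(q,s,r)\ge f_0r'+v_{T-r'}-B$, and hence

$$\Phi_n(q,s,r)\ge\min\{(f_0-\lambda_n)r,\ n\}-B\qquad(r\le\infty).$$

The waits relevant in (9) are therefore locally bounded, uniformly in large $n$. This proves (18), from which (16) follows as before. ∎

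### A.2 Proof of Proposition 1

We show that $h_0=\lambda=\lim_{W\to0}h_W$.

*Step 1: lower bound.* Fix a policy. Informed nature works in consecutive blocks of length $T$. A step begins at the start of a block and just after each observation. Let $T'$ be the time left in the block, $(q,s)$ the state, and $R$ the time to the next observation. Let $r$ be the conditional mean of $R$, which nature knows.

Measuring time from the start of the step, nature multiplies its density by

$$\exp\Big\{\psi\Big(\int_0^uf(S_w)\,dw+V_{T'-u}(Q_u,S_u,r-u)-V_{T'}(q,s,r)\Big)\Big\},\qquad u\le r\wedge R\wedge T',$$

and keeps it constant for the rest of the step. By (8) and martingale representation, this defines an informed distortion.

Put $r'=r\wedge T'$ and $R'=R\wedge T'$, and let $\Delta\ell$ be the increment of $\ell$ over the step. Pathwise,

$$\int_0^{R'}f(S_u)\,du-\frac{\Delta\ell}{\psi}+V_{T'-R'}(Q_{R'},S_{R'},0)\ge V_{T'}(q,s,r)-f_0|R'-r'|-\omega(\rho|R'-r'|). \tag{19}$$

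For $R'\le r'$, this follows from (10). For $R'>r'$, use also monotonicity, Lemma 1 and $Q_{R'}\ge e^{-\rho(R'-r')}Q_{r'}$. Inequality (19) also shows that the entropy is finite.

The conditional variance of $R$ is $rW$, and $R=\infty$ if $r=\infty$. For fixed $T$, the two error terms in (19) thus have conditional mean at most some $\varepsilon_T(W)\to0$, uniformly in $r$, with $\varepsilon_T(0)=0$.

Sum (19) over the block and use (9) at each observation. For small $W$, (16) absorbs the error after any observation with $r\le r_*$. A wait with $r>r_*$ lasts at least $r_*/2$ with conditional probability at least $1/2$, so the expected number of the other steps is at most $B(1+T)$. Each block therefore gives nature at least $v_T-B(1+T)\varepsilon_T(W)$. Letting $W\to0$ and then $T\to\infty$, we obtain

$$h_0\ge\lambda,\qquad \liminf_{W\to0}h_W\ge\lambda.$$

If $\lambda=f_0$, abandonment completes the proof. Assume from now on that $\lambda<f_0$.

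*Step 2: a family of policies.* Set

$$U(q,s)=o+\min_r\Phi(q,s,r),\qquad G(q,s)=U(q,s)-\min_{s'\in[s,\bar S]}\{c_0+c_1(s'-s)+U(q,s')\}.$$

The advantage $G$ of replenishing is uniformly continuous. *Action 0* adds nothing and plans a wait $r$ attaining $U(q,s)$. *Action 1* refills to a minimizing $s'$ and plans a wait attaining $U(q,s')$. We use Borel selections. For $W>0$, a planned wait $r$ is implemented by $\lceil r/W\rceil$ ticks.

Let $0\le\delta\le o/2$ and $\delta<c_0$. The policy $\pi_\delta$ tosses a fair coin between the two actions if $|G|<\delta$. Otherwise it takes action 1 if $G\ge\delta$, and action 0 if not.

The policy $\pi_0$ needs no coins. It starts with a wait of one tick, or one time unit if $W=0$.

For $\delta>0$ we consider only $W>0$ and blind nature. The manager first observes at ticks one and two, and does nothing at tick one. The ratio of these two times is uniform on $(0,1)$. It is independent of $N$, of the second tick and of all later ticks, so its binary digits supply the coins. We omit the observation at tick one from the notation below, as it only costs $o$ once.

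Realize the ticks after the $j$th observation by a fresh independent exponential sequence, which does not change the law. Let $\mathcal G_t$ contain the initial wait, the past of $N$, and the coins and exponential sequences of all observations up to $t$. Then $N$ is still Poisson under $\mathbb P$, and (7) holds in this filtration. The actual remaining wait $\varrho_t$ is adapted. From now on $Z_t=(Q_t,S_t,\varrho_t)$ is taken after any action at $t$.

*Step 3: a decomposition of the cost.* At the $j$th observation, let $(q,s)$ be the state, $s'$ the new storage, $r_j$ the planned wait, and $R_j$ the actual wait. Define

$$d_j=o+C(s'-s)+\Phi(q,s',r_j)-\Phi(q,s,0),\qquad e_j=\Phi(q,s',R_j)-\Phi(q,s',r_j).$$

Then $0\le d_j\le\delta$, and $d_j=0$ unless there is a toss. Let $Y_t$ be $\int_0^t(f(S_u)-\lambda)\,du$ plus the accumulated increments of $\Phi(Z)$ between observations. For $u<t$,

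$$\mathcal C_t-\mathcal C_u=\lambda(t-u)+Y_t-Y_u+\sum_{u<\tau_j\le t}(d_j+e_j)+\Phi(Z_u)-\Phi(Z_t). \tag{20}$$

By (17), $e^{\psi Y}$ is a $\mathbb P$-supermartingale. By (7), $\Xi=Y-\ell/\psi$ is a $\mathbb Q$-supermartingale.

From (16) and (18) we have $r_*\le r_j\le B(1+\ln(Q_{\tau_j}/\underline Q))$. The conditional mean of $(R_j-r_j)^2$ is at most $W(r_j+2W)$. Given the past before the new ticks are drawn, it follows that

$$\mathbb E|e_j|\le\varepsilon(W)Q_{\tau_j},\qquad \mathbb E[R_j^2]\le BQ_{\tau_j},\qquad \Pr(R_j<r_*/2)\le BW, \tag{21}$$

where $\varepsilon(W)\to0=\varepsilon(0)$.

The intervals $[\tau_j,\tau_j+r_*/2)$ with $R_j\ge r_*/2$ are disjoint, and $Q\ge e^{-\rho r_*/2}Q_{\tau_j}$ on each. When estimating the payoff at time $t$, we may switch the distortion off after $t$. Lemma 4(c) then gives, for small $W$,

$$\mathbb E_{\mathbb Q}\#\{j:u<\tau_j\le t\}\le B(1+t-u),\qquad \mathbb E_{\mathbb Q}\sum_{\tau_j\le t}Q_{\tau_j}\le B(1+t+D_t). \tag{22}$$

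These bounds also justify the integrability used above.

In particular, $\mathbb E_{\mathbb Q}[\mathcal C_t]\le B(1+t)$. There is thus $B_1$ such that the payoff $\mathbb E_{\mathbb Q}[\mathcal C_t]-D_t/\psi$ is at most $-t$ unless

$$D_t\le B_1(1+t). \tag{23}$$

Let $n_t$ count the tosses up to $t$. Under (23), relations (20)–(22) give

$$\mathbb E_{\mathbb Q}[\mathcal C_t]-D_t/\psi\le\lambda t+\mathbb E_{\mathbb Q}[\Xi_t+\delta n_t]+B\varepsilon(W)t+B. \tag{24}$$

For $\delta=0$, this yields $h_W\le\lambda+B\varepsilon(W)$, including at $W=0$. ∎

### A.3 Proof of Proposition 2

Assume first that $\lambda=h_0(\psi)<f_0$. We use $\pi_\delta$ with $0<\delta\le\min\{\gamma/8,o/2\}$ against blind nature.

*Step 1: each toss gains a fixed amount.* Lemma 2(a) gives $G\le-\gamma$ for $q\ge q_F$. Tosses therefore occur only at $q<q_F$, where the planned waits $r^0,r^1$ of the two actions lie in a fixed interval $[r_*,\bar r]$.

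Choose $t_0\in(0,r_*/2]$ with $f_0t_0\le\gamma/8$ and $\omega(t_0)\le\gamma/8$. By Lemma 2(b), choose $q_1\ge q_F$ with

$$|\Phi(q,s,r)-\Phi(q,s,r')|\le\gamma/8\qquad(q\ge q_1,\ r,r'\le\bar r).$$

Call a toss *regular* if the actual waits that the two actions would produce satisfy $|R^i-r^i|\le t_0$ for $i=0,1$. For small $W$, this has conditional probability at least $1/2$.

Consider a regular toss at $(q,s)$. Condition on the past and on $R^0,R^1$, but not on the coin. Let $s^0=s$ and $s^1=s+\eta$ be the two new storages. Over the next $t_0$ time units, action $i$ gives $Y$ the increment

$$Y^i=\int_0^{t_0}(f(S_u^i)-\lambda)\,du+\Phi(Q_{t_0},S^i_{t_0},R^i-t_0)-\Phi(q,s^i,R^i).$$

We have $Y^0\ge-B$ and $\mathbb E_{\mathbb P}[e^{\psi Y^i}]\le1$. Since $|G(q,s)|<\delta$,

$$\Phi(q,s^0,R^0)-\Phi(q,s^1,R^1)\ge c_0+c_1\eta-\delta-\gamma/4.$$

Also $0\le S^1_{t_0}-S^0_{t_0}\le\eta$. On $\{Q_{t_0}\ge q_1\}$, Lemma 2(a) and the choice of $q_1$ now give

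$$Y^1-Y^0\ge-\frac\gamma8-\Big(c_1\eta+c_0-\gamma+\frac\gamma8\Big)+\Big(c_0+c_1\eta-\delta-\frac\gamma4\Big)\ge\frac{3\gamma}8.$$

The probability of this event is bounded below by Lemma 4(e). Consequently,

$$\mathbb E_{\mathbb P}\big[e^{\psi(Y^0+Y^1)/2}\big]=\tfrac12\mathbb E_{\mathbb P}\Big[e^{\psi Y^0}+e^{\psi Y^1}-\big(e^{\psi Y^1/2}-e^{\psi Y^0/2}\big)^2\Big]\le e^{-\psi g_1},$$

where $g_1>0$ does not depend on $\delta$ or $W$.

Because nature is blind, the coin is independent under $\mathbb Q$ of the conditioning variables and the whole river path. The mean increment of $Y$ is thus the mean of $(Y^0+Y^1)/2$. By (7), the mean increment of $\Xi$ is at most $-g_1$.

The intervals of length $t_0$ after regular tosses are disjoint, and $\Xi$ is a supermartingale elsewhere. Using (22) for the tosses in $(t-t_0,t]$, we obtain

$$\mathbb E_{\mathbb Q}[\Xi_t]\le-\tfrac12g_1\mathbb E_{\mathbb Q}[n_t]+B. \tag{25}$$

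We now fix $\delta=\min\{g_1/4,\gamma/8,o/2\}$.

*Step 2: wherever a replenishment is possible, so is a toss.* Choose $y>0$ such that $G$ changes by less than $\delta$ when $q$ and $s$ each change by at most $y$. Choose $0<t_2\le\min\{1,r_*/2\}$ with $F_\infty t_2\le y$ and $(e^{\rho t_2}-1)q_F\le y$. Put

$$\mathcal R=\{(q,s):G(q',s)=0\text{ for some }q'\ge q\}.$$

Suppose that the state is $(q,s)$ and the next observation is exactly $t_2$ ahead.

If $(q,s)\in\mathcal R$, the corresponding $q'$ is below $q_F$. By Lemma 4(e), $|Q_{t_2}-q'|<y$ with $\mathbb P$-probability at least some $p_1>0$. On this event the observation is a toss.

Conversely, $G(Q_{t_2},S_{t_2})\ge\delta$ can occur only if $(q,s)\in\mathcal R$. Indeed, it forces $Q_{t_2}<q_F$, and hence $q\le e^{\rho t_2}Q_{t_2}\le Q_{t_2}+y$. Thus $G(q\vee Q_{t_2},s)>0$. Since $G(\cdot,s)$ is negative on $[q_F,\infty)$, it has a zero above $q$.

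A replenishment requires either $G\ge\delta$ or a toss. At this observation we therefore have

$$\mathbb P(\text{replenishment})\le(1+1/p_1)\,\mathbb P(\text{toss}). \tag{26}$$

*Step 3: nature cannot avoid tosses for free.* Call a time $u$ *good* if $Q_u\le K$ and $\varrho_u\le K$. Under (23), Lemma 4(c), (21) and (22) give

$$\int_0^t\mathbb Q(u\text{ is not good})\,du\le\frac1K\mathbb E_{\mathbb Q}\Big[\int_0^tQ_u\,du+\varrho_0^2+\sum_{\tau_j\le t}R_j^2\Big]\le\frac{B(1+t)}K.$$

Fix $K$ so that this is at most $(1+t)/2$.

Condition on $\mathcal G_u$ at a good time and work under $\mathbb P$. For a window $(u,u+t_1]$, identity (20) and $d_j\le o$ give

$$Y_{u+t_1}-Y_u\ge\int_u^{u+t_1}(f(S_w)-\lambda)\,dw-B-\sum_{u<\tau_j\le u+t_1}|e_j|. \tag{27}$$

Here $B$ does not depend on $t_1$. For fixed $t_1$, the last sum tends to zero in mean as $W\to0$, uniformly over good states. This follows from (21) and from (22) restarted at $u$.

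The event $\{Q_{u+1}\ge q_F\}$ has probability at least $p$. If it occurs and there is no replenishment in $(u+1,u+t_1]$, the integral in (27) is at least $(f_0-\lambda)t_1-f_0(1+\theta)$. On the other hand, $\mathbb P(Y_{u+t_1}-Y_u\ge w)\le e^{-\psi w}$ for every $w$. We can therefore fix $t_1$ so large that, for all small $W$, a replenishment occurs in $(u+1,u+t_1]$ with probability at least $p/2$.

Call an observation in $(u+1,u+t_1]$ *eligible* if the preceding wait is at least $t_2$. By (21) and (22), for small $W$ an eligible replenishment occurs with probability at least $p/4$. There are at most $t_1/t_2+1$ eligible observations. Apply (26) at time $t_2$ before each of them and sum. The event $E$ that the window contains a toss then satisfies

$$\mathbb P(E)\ge p_2:=\frac{p}{4(1+1/p_1)(t_1/t_2+1)}.$$

By (27), there is a constant $B_2$ with $\mathbb P(E,\ Y_{u+t_1}-Y_u\ge-B_2)\ge p_2/2$ for small $W$. Hence

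$$\mathbb E_{\mathbb P}\big[e^{\psi(Y_{u+t_1}-Y_u-\chi_E)}\big]\le1-\tfrac12p_2(1-e^{-\psi})e^{-\psi B_2}=:e^{-\psi g_2},\qquad g_2>0.$$

By (7), at every time $u$,

$$\mathbb E_{\mathbb Q}[\Xi_{u+t_1}-\Xi_u]\le\mathbb E_{\mathbb Q}[n_{u+t_1}-n_u]-g_2\,\mathbb Q(u\text{ is good}).$$

Sum over consecutive windows contained in $[0,t]$, and average the start of the first window over $[0,t_1]$. Under (23), this yields

$$\mathbb E_{\mathbb Q}[\Xi_t]\le\mathbb E_{\mathbb Q}[n_t]-\frac{g_2}{2t_1}t+B. \tag{28}$$

*Step 4: conclusion.* Write $n=\mathbb E_{\mathbb Q}[n_t]$. By (25) and (28),

$$\mathbb E_{\mathbb Q}[\Xi_t+\delta n_t]\le\min\Big\{-\frac{g_1n}4,\ (1+\delta)n-\frac{g_2t}{2t_1}\Big\}+B\le-gt+B$$

for some $g\in(0,1]$ independent of $W$ and $\mathbb Q$. Recall that the payoff is at most $-t$ when (23) fails. Together with (24), this shows that $\pi_\delta$ guarantees

$$J\le h_0(\psi)-g/2 \tag{29}$$

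against every blind distortion, for all small $W>0$. This proves (4) when $h_0(\psi)<f_0$.

In particular, (29) holds at $\psi_1$ for $0<W\le W_1$, with some $W_1>0$. Let $\psi\ge\psi_1$. Split the digits of the initial ratio into two independent sequences. Use the first to abandon with probability $1-\psi_1/\psi$. Otherwise follow the policy designed for $\psi_1$, using the second sequence for its coins. If $\mathcal C'_t$ is the cost of that policy, every blind distortion satisfies

$$\mathbb E_{\mathbb Q}[\mathcal C_t]-\frac{D_t}\psi\le\Big(1-\frac{\psi_1}\psi\Big)f_0t+\frac{\psi_1}\psi\Big(\mathbb E_{\mathbb Q}[\mathcal C'_t]-\frac{D_t}{\psi_1}\Big)+B.$$

This proves (6). Finally, if $h_0(\psi)=f_0$, then $\psi>\psi_1$ because $h_0$ is nondecreasing, and (6) gives (4). ∎

### A.4 Proof of Proposition 3

Only (5) remains. Set $m=\nu([q_F,\infty))$, and choose $\Lambda\ge e$ with $f_0/(\Lambda m\underline Q)\le\gamma/2$. Say that nature *forces* when $\phi(z)=\Lambda$ for $z\ge q_F$ and $\phi(z)=1$ otherwise. While $Q<q_F$, forcing has entropy rate at most $\kappa=(q_F+A)m\Lambda\ln\Lambda$.

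Consider the intervals that start at time 0 or at a replenishment, and end when $Q\ge q_F$ or at the next replenishment. If nature forces on them, each has conditional mean length at most $1/(\Lambda m\underline Q)$. After such an interval, the storage empties within time $\theta$ unless it is replenished again.

Let $k_t$ be the expected number of replenishments up to $t$. Then

$$\mathbb E_{\mathbb Q}[\mathcal C_t]\ge f_0t-(f_0\theta+\gamma/2)(1+k_t)+c_0k_t\ge f_0t-c_0+\gamma k_t/2.$$

Informed nature can force on these intervals only, so that $D_t\le\kappa(1+k_t)/(\Lambda m\underline Q)$. Hence $h_W=f_0$ for

$$\psi\ge\psi_c:=\frac{2(q_F+A)\ln\Lambda}{\gamma\underline Q}.$$

Blind nature can force whenever $Q_{t-}<q_F$. Then $D_t\le\kappa t$, and so $H_W\ge f_0-\kappa/\psi$. ∎

## Appendix B

Here $\mathbb P_q$ denotes the benchmark law started from $q$, and $\sigma_q=\inf\{t:Q_t\le q\}$. The process has no negative jumps, so it reaches lower levels exactly.

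***Lemma 4***

*(a) Solutions driven by the same $N$ are ordered as their initial values, and $Q_{u+t}\ge\underline Q\vee Q_ue^{-\rho t}$. For each $k\ge1$, $\mathbb E_q[Q_t^k]\le B_kq^k$. As $q\to\infty$, $Q_t/q\to e^{-\beta t}$ in $L^2$, uniformly for bounded $t$.*

*(b) For each $K>0$ there are $k,q_0$ with $\mathbb E_{q'}[e^{K\sigma_q}]\le(q'/q)^k$ whenever $q_0\le q\le q'$.*

*(c) Every distortion satisfies $\mathbb E_{\mathbb Q}\int_0^tQ_u\,du\le B(Q_0+t+D_t)$.*

*(d) For $t,\varepsilon>0$, we have $\mathbb P_{\underline Q}(Q_t>\underline Q)=1$, and $\sup_{q\ge\underline Q+\varepsilon}\mathbb P_{qe^y}(\sigma_q>t)\to0$ as $y\downarrow0$.*

*(e) For $t,\varepsilon>0$ and $K\ge\underline Q$, both $\inf_q\mathbb P_q(Q_t\ge K)$ and $\inf_{q\le q'\le K}\mathbb P_q(|Q_t-q'|<\varepsilon)$ are positive.*

**Proof.** (a) The ordering is the comparison theorem for equations whose jump coefficient is nondecreasing in the state [14]. The lower bound follows by discarding the jumps. For integers $k\ge1$, the generator $\mathcal A$ satisfies

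$$\mathcal Aq^k=-k\beta q^k+O(q^{k-1}).$$

This gives the moment bounds. It also gives $\mathbb E_q[Q_t]=qe^{-\beta t}+O(1)$ and $\mathbb E_q[Q_t^2]=q^2e^{-2\beta t}+O(q)$, and hence the limit.

(b) Take $k\beta\ge2K$, and $q_0$ with $\mathcal Aq^k\le-Kq^k$ on $[q_0,\infty)$. Then $e^{Kt}Q_t^k$, stopped at $\sigma_q$, is a supermartingale.

(c) Since $\beta>0$, there are small $\vartheta,c>0$ with $\mathcal Ae^{\vartheta q}\le(B-cq)e^{\vartheta q}$. Hence $\mathbb E_{\mathbb P}\exp(c\int_0^tQ_u\,du)\le e^{\vartheta Q_0+Bt}$, and (7) applies.

(d) The first claim holds because $\nu$ has infinite mass. For the second, take $k,q_0$ from (b) with $K=1$, and put $q'=qe^y$. If $q\ge q_0$, then $\mathbb E_{q'}[\sigma_q]\le e^{ky}-1$.

If $\underline Q+\varepsilon\le q\le q_0$, let $\Gamma_w$ be the sum of the sizes of the points of $N$ up to time $w$ with mark $u\le q_0+2+A$. Take $y$ so small that $q'-q\le1$, and put $w=2(q'-q)/(\rho\varepsilon)$. On $\{\Gamma_w<\rho\varepsilon w/2\}$, the discharge stays below $q_0+2$ until $w$, so all its jumps are counted in $\Gamma_w$. Its drift above $q$ is at most $-\rho\varepsilon$, and hence $\sigma_q\le w$. This event has probability tending to 1, because a driftless subordinator satisfies $\Gamma_w/w\to0$ as $w\to0$ [15, Chapter III].

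(e) One point in $[0,t]$ with mark at most $\underline Q$ and size at least $Ke^{\rho t}$ gives the first claim.

For the second, put $\xi=q'-\underline Q-(q-\underline Q)e^{-\rho t}\in[0,K]$ and fix $0<\varepsilon'<1\wedge t$. Among the points in $[0,t]$ with mark at most $2K+3+A$, require the following:

- Exactly one has size above $\varepsilon'$. Its time is in $[t-\varepsilon',t]$, its mark is at most $\underline Q$, and its size is in $[\xi+\varepsilon',\xi+2\varepsilon']$.
- The sizes not exceeding $\varepsilon'$ sum to less than $\varepsilon'$.

These events are independent, and their probabilities are bounded below uniformly in $q,q'$. On their intersection, $Q\le2K+3$ throughout $[0,t]$ and $|Q_t-q'|\le(3+\rho K)\varepsilon'$. Taking $\varepsilon'$ small completes the proof. ∎
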